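# The Realizability of AGM Contraction beyond Propositional Logic: A Dichotomy for Equational Classes of Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sauerwald and Thimm characterized the epistemic spaces over finite propositional logic that admit AGM revision and AGM contraction, and conjectured that their results extend to more expressive logics. We determine how far they extend among compact Tarskian logics with conjunction, classified by the identities of their lattices of belief sets. For revision they always extend. For contraction there is a dichotomy. If a variety of lattices is modular and $n$-distributive for some $n$, then one first-order postulate characterizes realizability in all its logics, and one construction supplies the operators. Every other variety contains a decidable logic in which realizability is $\Sigma^1_1$-complete and has no first-order characterization. For contraction by sets of sentences in possibly non-compact logics, we also show that the decomposability criterion for AGM compliance fails once the supplementary postulates are added.

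## 1 Introduction

An agent can follow a theory of rational belief change only if it can represent the beliefs that the theory prescribes. Epistemic spaces (Schwind, Konieczny, and Pino Pérez 2022) make this restriction explicit. A kind of belief change is *realizable* in an epistemic space if some operator on that space satisfies its postulates.

Sauerwald and Thimm (2024) solved the realizability problem for AGM revision and contraction (Alchourrón, Gärdenfors, and Makinson 1985) over a finite propositional signature. Their solution has two parts. A closure postulate on the space decides whether an operator exists, and a single global order then yields a canonical operator. They conjectured that these results persist in more expressive settings.

We read the conjecture as asking for both parts, and we decide it for every class of compact logics with conjunction that is defined by lattice identities on belief sets. The contributions are the following:

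- **[Realizability of Contraction]** If the belief sets form a modular, $n$-distributive lattice, a first-order postulate (ZC\*) characterizes realizability, and *layered* operators are canonical. This covers propositional logic over any signature, first-order logic and intuitionistic logic.

- **[Dichotomy]** Every variety of lattices that is non-modular, or not $n$-distributive for any $n$, contains a decidable logic in which realizability of contraction is $\Sigma^1_1$-complete. For explicitly given finite logics and spaces, the problem is NP-complete.

- **[Realizability of Revision]** For revision, both parts of the solution extend to all compact logics with conjunction.

- **[AGM Compliance]** When all belief sets are available and inputs are sets of sentences, the basic contraction postulates can be satisfied exactly in the decomposable logics (Flouris 2006). With the supplementary postulates, the problem is $\Sigma^1_1$-hard among decomposable, possibly non-compact logics. We give an exact criterion for the modular, $n$-distributive case.

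All proofs are in the supplementary material.

## 2 Logics, Lattices and Identities

In every lattice we write $x+y$ for joins, $x\cap y$ for meets, and $0,1$ for the bounds, if they exist. A *Tarskian logic* is a set $\mathcal L$ of sentences with a closure operator $\mathrm{Cn}$. Its closed sets are the *belief sets*. They form a lattice with $X+Y=\mathrm{Cn}(X\cup Y)$. We write $X+\alpha$ for $\mathrm{Cn}(X\cup\{\alpha\})$, and $\models$ and $\equiv$ for entailment and equivalence. A set is *consistent* if its closure is not $\mathcal L$.

**Definition 1.** A *logic* is a compact Tarskian logic with a tautology $\top$ and a conjunction satisfying $\mathrm{Cn}(\alpha\wedge\beta)=\mathrm{Cn}(\{\alpha,\beta\})$. It is *decidable* if $\mathcal L$, $\wedge$ and $\models$ are computable.

Every lattice $S$ with $0$ determines a logic, the *logic of $S$*. Its sentences are the elements of $S$, larger elements being stronger. Conjunction is the join, and the belief sets are the ideals. Thus $\mathrm{Cn}(x)$ is the principal ideal ${\downarrow}x$.

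A lattice is *modular* if $x\le z$ implies $(x+y)\cap z=x+(y\cap z)$. Given $y_0,\dots,y_n$, we put $\hat y_j=\sum_{i\ne j}y_i$. For $n\geq 1$, a lattice is *$n$-distributive* (Huhn 1972) if it satisfies
$$x\cap\sum_{i=0}^n y_i=\sum_{j=0}^n (x\cap\hat y_j).$$
The case $n=1$ is ordinary distributivity. A *variety* is a class of lattices defined by identities. A logic is *in* a variety if its lattice of belief sets is.

**Definition 2.** A lattice or variety is *narrow* if it is modular and $n$-distributive for some $n$. A Tarskian logic is narrow if its lattice of belief sets is.

A logic is narrow whenever its sentences form a distributive lattice up to equivalence. The logic of homogeneous linear equations in a fixed finite number of unknowns, at least two, is narrow without being distributive.

Our positive results also apply to non-compact Tarskian logics with classical connectives and the deduction theorem, such as linear temporal logic. Replacing $\mathrm{Cn}$ by its finitary part gives a narrow logic. The original belief sets remain closed, and their expansions $X+\alpha$ do not change.

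## 3 Epistemic Spaces, Revision and Contraction

We use the framework of Sauerwald and Thimm (2024) over an arbitrary logic.

**Definition 3.** An *epistemic space* $\mathbb E=\langle\mathcal E,\mathrm{Bel}\rangle$ consists of a non-empty set of states and a map from states to belief sets. A belief set is *available* if it is a value of $\mathrm{Bel}$. A *belief change operator* is a map $\mathcal E\times\mathcal L\to\mathcal E$.

**Definition 4** (Darwiche and Pearl 1997). An operator $\star$ is an *AGM revision operator* if, for every state $\Psi$, the set $K=\mathrm{Bel}(\Psi)$ and the map $r(\alpha)=\mathrm{Bel}(\Psi\star\alpha)$ satisfy:

- (R1) $\alpha\in r(\alpha)$.
- (R2) If $K+\alpha$ is consistent, then $r(\alpha)=K+\alpha$.
- (R3) If $\alpha$ is consistent, then so is $r(\alpha)$.
- (R4) If $\alpha\equiv\beta$, then $r(\alpha)=r(\beta)$.
- (R5) $r(\alpha\wedge\beta)\subseteq r(\alpha)+\beta$.
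- (R6) If $r(\alpha)+\beta$ is consistent, then $r(\alpha)+\beta\subseteq r(\alpha\wedge\beta)$.

**Definition 5** (Konieczny and Pino Pérez 2017). An operator $\div$ is an *AGM contraction operator* if, for every state $\Psi$, the set $K=\mathrm{Bel}(\Psi)$ and the map $c(\alpha)=\mathrm{Bel}(\Psi\div\alpha)$ satisfy:

- (C1) $c(\alpha)\subseteq K$.
- (C2) If $\alpha\notin K$, then $K\subseteq c(\alpha)$.
- (C3) If $\alpha\not\equiv\top$, then $\alpha\notin c(\alpha)$.
- (C4) $K\subseteq c(\alpha)+\alpha$.
- (C5) If $\alpha\equiv\beta$, then $c(\alpha)=c(\beta)$.
- (C6) $c(\alpha)\cap c(\beta)\subseteq c(\alpha\wedge\beta)$.
- (C7) If $\beta\notin c(\alpha\wedge\beta)$, then $c(\alpha\wedge\beta)\subseteq c(\beta)$.

The postulates (C1)–(C5) are *basic*, and (C6) and (C7) are *supplementary*. Revision or contraction is *realizable* in $\mathbb E$ if an operator of that kind exists.

A *first-order postulate* on epistemic spaces is a first-order statement about sentences and states, built from $\top$, $\wedge$, $\models$ and the relation $\alpha\in\mathrm{Bel}(\Psi)$. A space over a decidable logic is *computable* if $\mathcal E=\mathbb N$ and this relation is decidable. It is then given by a program for the relation.

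## 4 Realizability of Contraction Operators

Over a finite propositional signature, contraction is realizable exactly when every belief set contained in an available one is available. This is the postulate (ZC) of Sauerwald and Thimm. In general, we ask only for enough Boolean algebras of available belief sets.

**Definition 6.** A belief set $D\subseteq K$ is a *layer* of the belief set $K$ if the members of
$$\mathcal C(D,K)=\{D+\alpha\mid\alpha\in K\}$$
are all available and form a Boolean algebra under inclusion, with greatest element $K$.

The corresponding postulate is:

- **(ZC\*)** For every available $K$ and every $\alpha\in K$ with $\alpha\not\equiv\top$, some layer of $K$ omits $\alpha$.

This postulate is first-order. Layers are themselves available, and $\delta\in D+\alpha$ holds exactly when $\gamma\wedge\alpha\models\delta$ for some $\gamma\in D$.

**Definition 7.** An operator $\div$ is *layered* if there is a well-order $\ll$ of the available belief sets such that the following holds for all $\Psi$ and $\alpha$, where $K=\mathrm{Bel}(\Psi)$.

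- If $\alpha\notin K$ or $\alpha\equiv\top$, then $\mathrm{Bel}(\Psi\div\alpha)=K$.
- Otherwise, $K$ has a $\ll$-first layer $D$ omitting $\alpha$, and $\mathrm{Bel}(\Psi\div\alpha)$ is the complement of $D+\alpha$ in $\mathcal C(D,K)$.

In finite propositional logic, putting $\mathrm{Cn}(\emptyset)$ first gives full meet contraction. Ordering the sets of models by size, and then lexicographically, gives linear contraction.

**Proposition 8.** *Over every logic, a layered operator for $\mathbb E$ exists if and only if $\mathbb E$ satisfies (ZC\*). Every layered operator is an AGM contraction operator.*

The first half of our main result is the converse for narrow logics.

**Theorem 9.** *For an epistemic space $\mathbb E$ over a narrow logic, the following are equivalent:*

1. *AGM contraction is realizable in $\mathbb E$.*
2. *$\mathbb E$ satisfies (ZC\*).*
3. *There is a layered contraction operator for $\mathbb E$.*

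The logic need not have negation or disjunction. The contraction postulates themselves force the Boolean algebras to exist.

**Example 10.** Consider propositional logic with countably infinitely many atoms.

(a) Let the finitely axiomatizable belief sets be available. Each has $\mathrm{Cn}(\emptyset)$ as a layer, so contraction is realizable. Adding a single model destroys finite axiomatizability. Hence (ZC) fails, and there is no linear or maxichoice contraction.

(b) Let the belief sets with a finite, odd number of models be available. The basic postulates are satisfied by adding two countermodels whenever a belief must be removed. A layer $D\ne K$ would make a belief set available that has exactly one more model than $K$. Hence AGM contraction is not realizable.

The second half shows that narrowness cannot be weakened, even if (ZC\*) is replaced by other postulates.

**Theorem 11.** *Every variety that is not narrow contains a decidable logic with the following properties:*

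1. *Realizability of AGM contraction in computable epistemic spaces is $\Sigma^1_1$-complete.*
2. *The spaces with state set $\mathbb N$ in which AGM contraction is realizable do not form a Borel subset of $2^{\mathbb N\times\mathcal L}$.*

**Corollary 12** (Dichotomy). *For a variety $\mathcal V$ of lattices, the following are equivalent:*

1. *$\mathcal V$ is narrow.*
2. *Over all logics in $\mathcal V$, a layered operator exists whenever AGM contraction is realizable.*
3. *Some countable set of first-order postulates characterizes realizability of AGM contraction over all logics in $\mathcal V$.*

Hardness also occurs for finite logics, where realizability of the basic postulates is checked in polynomial time by inspecting each pair of a belief set and an input.

**Proposition 13.** *Given the table of a finite lattice and a list of available belief sets of its logic, deciding whether AGM contraction is realizable is NP-complete.*

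## 5 Realizability of Revision Operators

Revision is much simpler. It suffices to order available belief sets instead of interpretations.

**Proposition 14.** *Over every logic, AGM revision is realizable in $\mathbb E$ if and only if $\mathbb E$ satisfies:*

- **(ZR1\*)** *Every $\alpha$ belongs to an available belief set, which can be chosen consistent if $\alpha$ is consistent.*
- **(ZR2\*)** *If $K$ is available and $K+\alpha$ is consistent, then $K+\alpha$ is available.*

The canonical operator uses one well-order of the available belief sets. It expands the current belief set if this is consistent, and otherwise expands the first available belief set consistent with the input.

## 6 Consequences for Interdefinability and AGM Compliance

Konieczny and Pino Pérez (2017) and Sauerwald and Thimm (2024) showed that revision and contraction need not be interdefinable within a space. Since (ZR1\*) and (ZR2\*) are first-order, even a change of space and logic does not help in general.

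**Corollary 15.** *Fix a logic from Theorem 11 and any countable second logic. There is no Borel map $\mathbb E\mapsto\mathbb E'$ between their spaces with state set $\mathbb N$ such that contraction is realizable in $\mathbb E$ exactly when revision is realizable in $\mathbb E'$.*

We now turn to the setting of Flouris (2006). Here the Tarskian logic is arbitrary, all belief sets are available, and inputs are sets of sentences. In the postulates, membership is read as inclusion and conjunction as union.

The basic postulates can be satisfied exactly when the logic is *decomposable*: for all belief sets $\mathrm{Cn}(\emptyset)\ne A\subseteq K$ there is a belief set $D\subsetneq K$ with $D+A=K$. We call a Tarskian logic *fully compliant* if all of (C1)–(C7) can be satisfied.

As an example, take propositional formulas over countably infinitely many atoms, and let $\mu$ be the fair-coin measure on interpretations. *Almost sure consequence* is defined by
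$$\mathrm{Cn}(X)=\{\alpha\mid \mu([\![X]\!]\setminus[\![\alpha]\!])=0\},$$
where $[\![\cdot]\!]$ denotes the set of models.

**Theorem 16.**

1. *A narrow Tarskian logic is fully compliant if and only if, for all belief sets $\mathrm{Cn}(\emptyset)\ne A\subseteq K$, there is a belief set $D\subseteq K$ such that $A\not\subseteq D$ and the interval $[D,K]$ is Boolean.*
2. *Almost sure consequence is distributive and decomposable, but not fully compliant.*
3. *For Tarskian logics given by a countable, computable lattice of belief sets, full compliance is a $\Sigma^1_1$ property. It is $\Sigma^1_1$-hard already for decomposable logics.*

## 7 Conclusion and Discussion

**Realizability and Canonical Operators.** The conjecture of Sauerwald and Thimm (2024), in our reading, holds for revision. For contraction it holds in exactly the narrow varieties, with layered operators in place of linear ones. The dichotomy classifies varieties, and its hard logics are constructed for the purpose. An individual logic that is not narrow may still have a simple realizability problem.

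**Basic and Supplementary Postulates.** The compliance criterion of Flouris (2006) concerns the basic postulates, and Ribeiro et al. (2013) study relevance as a replacement for (C4). Ribeiro, Nayak, and Wassermann (2018) represent contraction with the supplementary postulates in Boolean logics without compactness, with no restriction on the outcomes.

Closest to our question are Klumpp and Ribeiro (2024), whose *accommodation* corresponds to realizability. Working with *compendious* logics, a class of Boolean logics that includes linear temporal logic, they show that accommodation of the basic postulates implies accommodation of all postulates. Example 10 and Theorem 16 show that this implication can fail outside that class.

**Origins of the Constructions.** Choosing the first suitable set in an order goes back to Grove (1988). Orders on the admissible outcomes are used for restricted choice by Sauerwald et al. (2025), and Proposition 14 is an easy application of this idea.

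The modular case of Theorem 11 uses the lattice underlying von Neumann's (1960) continuous geometries, and the link between complementation and forms due to Birkhoff and von Neumann (1936). Lemma 20 belongs to the known theory of frames (Huhn 1972; Herrmann 1984), and we prove it for completeness. The lattice of almost sure consequence appears in Simpson (2012). The tree argument for Theorem 16 adapts the fixed-edge argument of Nowakowski and Rival (1979).

**Future Work and Open Problems.** We have not considered iteration postulates. It also remains open whether a similar dichotomy holds when (C4) is replaced by relevance, which is the more suitable postulate for Horn and description logics.

## A Supplementary Material

### A.1 Background

We write $\mathrm{Sub}(V)$ for the subspace lattice of a vector space $V$. We use five classical facts; for the first three see Grätzer (2011).

**(B1)** In a modular lattice, the intervals $[a\cap b,a]$ and $[b,a+b]$ are isomorphic, and comparable complements of an element coincide. A uniquely complemented modular lattice is Boolean.

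**(B2)** A lattice embeds in its ideal lattice and in its filter lattice, the latter ordered by reverse inclusion. Both satisfy its identities. Varieties are closed under sublattices, products, ultraproducts and directed unions. Every non-modular lattice contains the pentagon $N_5=\{0,a,b,e,1\}$, in which $a<b$ and $e$ is a complement of both.

**(B3)** A directly indecomposable modular lattice of finite height $h\ge4$ whose top is a join of atoms is isomorphic to $\mathrm{Sub}(\Delta^h)$ for a division ring $\Delta$.

**(B4)** (Von Staudt's construction; see von Neumann 1960, Part II.) Let $F$ and $F'$ be fields, and let $h$ be a lattice embedding of $\mathrm{Sub}(F^3)$ into the subspace lattice of an $F'$-vector space. Work modulo $h(0)$ and put $W_i=h(Fe_i)$. Identify $W_2$ with $W_1$ by the isomorphism whose graph is $h(F(e_1+e_2))$. Then $h(F(e_1+ae_2))$ is the graph of an endomorphism $\varphi(a)$, and $\varphi:F\to\mathrm{End}_{F'}(W_1)$ is a unital ring homomorphism.

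**(B5)** A *tree* is a non-empty, prefix-closed subset of $\mathbb N^{<\omega}$. Having an infinite branch is $\Sigma^1_1$-complete for computable trees (Rogers 1967). The set of all trees with an infinite branch is not Borel (Kechris 1995).

A *contraction function on $K$* is a map $c$ from sentences to belief sets satisfying (C1)–(C7). Each postulate concerns a single state. Hence contraction is realizable exactly when every available $K$ has a contraction function with available values. We use (C5) silently, and (C7) in this form: if $\beta\models\alpha$ and $\alpha\notin c(\beta)$, then $c(\beta)\subseteq c(\alpha)$.

A *polarity* of a bounded lattice $S$ is a map $\pi:S\to S$, not necessarily surjective, such that
$$x\cap\pi x=0,\qquad x+\pi x=1,\qquad \pi(x+y)=\pi x\cap\pi y .$$
These equations immediately make $x\mapsto{\downarrow}\pi x$ a contraction function on ${\downarrow}1$ in the logic of $S$.

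### A.2 Proofs

#### Layered operators

**Proof of Proposition 8.** The first claim follows from Definition 7 and the well-ordering theorem.

For the second, fix $K$ and write $c(\alpha)$ for the outcome. (C1), (C2) and (C5) are immediate, as are (C3) and (C4) when $\alpha\notin K$ or $\alpha\equiv\top$.

Joins in a Boolean algebra $\mathcal C(D,K)$ are joins of belief sets. Meets are intersections, because $\delta\in X\cap Y$ makes $D+\delta$ a lower bound of $X$ and $Y$. So if $D$ is selected for $\alpha$, then $c(\alpha)+\alpha=K$ and $c(\alpha)\cap(D+\alpha)=D$. This gives (C4) and (C3).

If $\alpha\wedge\beta$ is tautological or outside $K$, then $c(\alpha\wedge\beta)=K$, and (C6) and (C7) are immediate. Otherwise let $D$ be selected for $\alpha\wedge\beta$, and write $'$ for complementation in $\mathcal C(D,K)$. Then
$$c(\alpha\wedge\beta)=(D+\alpha)'\cap(D+\beta)'.$$
Every earlier layer contains both $\alpha$ and $\beta$. So for $\gamma\in\{\alpha,\beta\}$, either $\gamma\notin D$ and $c(\gamma)=(D+\gamma)'$, or $\gamma\in D$ and $c(\gamma)\subseteq K=(D+\gamma)'$. This proves (C6). If $\beta\notin c(\alpha\wedge\beta)$, then $\beta\notin D$, and (C7) follows. ∎

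#### Narrow logics

The key step is that, in a modular logic, every contraction function behaves like a polarity above each of its outcomes.

**Lemma 17.** *Suppose the lattice of belief sets is modular. Let $c$ be a contraction function on $K$, let $\beta\in K$ be non-tautological, and put $D=c(\beta)$ and $\mathcal C=\mathcal C(D,K)$. Then every member of $\mathcal C$ has the form $D+\alpha$ with $\beta\models\alpha$. Moreover,*
$$\pi D=K,\qquad \pi(D+\alpha)=c(\alpha)\quad\text{for }\alpha\in\mathrm{Cn}(\beta)\setminus D$$
*defines a map $\pi:\mathcal C\to\mathcal C$ with $X\cap\pi X=D$, $X+\pi X=K$ and $\pi(X+Y)=\pi X\cap\pi Y$.*

*Proof.* Put $B=\mathrm{Cn}(\beta)$, so that $D+B=K$. For $X=D+\delta\in\mathcal C$, modularity gives $X=D+(X\cap B)$. By compactness, $\delta\in D+\alpha$ for some $\alpha\in X\cap B$, and then $X=D+\alpha$.

Now let $\alpha\in B\setminus D$ and $Y=c(\alpha)$. We have $D\subseteq Y$ by (C7), and $Y+\alpha=K$ by (C1) and (C4).

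*Claim. If $Y'\subseteq Y$ is a belief set with $Y'+\alpha=K$, then $Y=D+\gamma$ for some $\gamma\in Y'$.*

By modularity, $B=(B\cap Y')+\alpha$. Compactness yields $\gamma\in B\cap Y'$ with $\gamma\wedge\alpha\equiv\beta$. By (C6), $Y\cap c(\gamma)\subseteq D$. Using (C4) and modularity,
$$Y=Y\cap(c(\gamma)+\gamma)=(Y\cap c(\gamma))+\gamma\subseteq D+\gamma\subseteq Y.$$
This proves the claim. Taking $Y'=Y$ shows that $Y\in\mathcal C$.

Suppose some $\xi\in Y\cap\mathrm{Cn}(\alpha)$ lies outside $D$, and put $Z=c(\xi)$. Then $D\subseteq Z$ and $Z+\xi=K$. Modularity gives $Y=(Y\cap Z)+\xi$, so $(Y\cap Z)+\alpha=K$. The claim, with $Y'=Y\cap Z$, gives $Y\subseteq Z$. Thus $\xi\in c(\xi)$, contradicting (C3). Therefore
$$Y\cap(D+\alpha)=D+(Y\cap\mathrm{Cn}(\alpha))=D,$$
and $c(\alpha)$ is a complement of $D+\alpha$ in $[D,K]$.

Finally, let $\alpha,\alpha'\in B\setminus D$. Since $c(\alpha\wedge\alpha')$ is a complement of $D+(\alpha\wedge\alpha')$, it omits both sentences. By (C6) and (C7),
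$$c(\alpha\wedge\alpha')=c(\alpha)\cap c(\alpha').$$
If $D+\alpha=D+\alpha'$, the three outcomes are complements of the same element, and (B1) makes them equal. Hence $\pi$ is well defined and has the stated properties. ∎

In a lattice with $0$, a *fork below $b$* is a triple $(y,u,v)$ with $0\ne y\le u+v\le b$ and $y\cap u=y\cap v=0$.

**Lemma 18.** *Every non-trivial narrow lattice with $0$ has a non-zero element with no fork below it.*

*Proof.* Suppose not. We show by induction on $m$ that below every $b\ne0$ there are $x,y_0,\dots,y_m$ with
$$0\ne x\le\sum_i y_i\qquad\text{and}\qquad x\cap\hat y_j=0\ \text{ for all }j.$$
For $m=n$ this contradicts $n$-distributivity.

For $m=0$, take $x=y_0=b$. For the induction step, take a fork $(y,u,v)$ below $b$, and choose $x,y_0,\dots,y_m$ below $y$. Put $y_i'=(y_i+v)\cap u$ for $i\le m$, and $y'_{m+1}=v$.

Modularity gives $y_i'+v=y_i+v$, so $x\le\sum_i y'_i$. The join without $y'_{m+1}$ lies below $u$, so it meets $x$ in $0$. For $j\le m$, the join without $y'_j$ is $\hat y_j+v$, and
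$$x\cap(\hat y_j+v)=x\cap y\cap(\hat y_j+v)=x\cap\hat y_j=0.\qquad∎$$

**Proof of Theorem 9.** By Proposition 8, it remains to show that (1) implies (2). Let $c$ be a contraction function on $K$ with available values. Let $\alpha\in K$ be non-tautological, and put $D_0=c(\alpha)$.

Lemma 18, applied to $[D_0,K]$, gives $X\supsetneq D_0$ such that $[D_0,X]$ has no fork. By shrinking $X$ and using Lemma 17, we may assume that $X=D_0+\beta$ with $\alpha\models\beta$. The set $D=c(\beta)$ omits $\beta$, and hence omits $\alpha$. It is a complement of $X$ in $[D_0,K]$. Thus $[D,K]\cong[D_0,X]$ has no fork.

It follows that complements in $[D,K]$ are unique. Indeed, let $U$ and $V$ be complements of $Y$. Then $Y\cap(U+V)=D$, since otherwise $(Y\cap(U+V),U,V)$ is a fork. So $U+V$ is also a complement of $Y$, and $U=U+V=V$ by (B1).

Apply Lemma 17 to $\beta$. Uniqueness of complements gives $\pi\pi Y=Y$. Hence every member of $\mathcal C(D,K)$ is a value of $\pi$, and so is available. Moreover, $Y\cap Y'=\pi(\pi Y+\pi Y')$, so $\mathcal C(D,K)$ is a sublattice of $[D,K]$. It is modular and uniquely complemented, hence Boolean. Thus $D$ is a layer omitting $\alpha$. ∎

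#### Non-modular varieties

We say that a decidable logic *encodes branches* if, for each tree $T$, there is a space $\mathbb E_T$ with state set $\mathbb N$, uniformly computable from $T$, in which contraction is realizable exactly when $T$ has an infinite branch.

In both encodings below, an available lower cover of an available $K$ is a layer of $K$. So if every non-tautology in $K$ is omitted by an available lower cover, the proof of Proposition 8 gives a contraction function on $K$ with available values.

**Lemma 19.** *Some decidable logic in the variety generated by $N_5$ encodes branches.*

*Proof.* **The logic.** Let $\Theta$ be the disjoint union of $\mathbb N$ and $\mathbb N^{<\omega}$. Let $S$ consist of

- the finite sets $A\subseteq\mathbb N$, and
- the cofinite sets $X\subseteq\Theta$ such that $n\in X$ implies $\mathbb N^n\subseteq X$.

Under inclusion, $S$ is a computable lattice. Meets are intersections and joins are unions, except that $A+X=A\cup X\cup\bigcup_{n\in A}\mathbb N^n$. In particular, a join contains only those numbers that belong to one of its arguments.

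For a sequence $t$ of length $n$, define $h_t:S\to N_5$ by
$$h_t(A)=\begin{cases}e&n\in A\\0&n\notin A\end{cases}\qquad\quad h_t(X)=\begin{cases}1&n\in X\\ b&n\notin X,\ t\in X\\ a&t\notin X.\end{cases}$$
By the description of meets and joins, these maps are homomorphisms. Together they separate the elements of $S$. By (B2), the logic of $S$ is in the variety generated by $N_5$.

**The space.** We identify elements of $S$ with their principal ideals. The available elements are $\Theta$, all finite sets, and those cofinite $X\in S$ whose missing sequences form a non-empty chain in $T$. To present the space, take one state for each element of $S$, and assign $\Theta$ to the states of unavailable elements.

Let $X\ne\Theta$ be available, finite or cofinite, and let $\emptyset\ne\alpha\subseteq X$ be in $S$. Then $\alpha$ contains a number $n$, and $X\setminus\{n\}$ is an available lower cover of $X$ that omits $\alpha$. So realizability depends only on the belief set $\Theta$.

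**From a branch to a contraction.** Let $(t_n)$ be a branch, with $t_n$ of length $n$. Put
$$\pi A=\Theta\setminus(A\cup\{t_n\mid n\in A\}),\qquad \pi X=\mathbb N\setminus X$$
for finite $A$ and cofinite $X$. Each value is an available complement of its argument. The equation $\pi(x+y)=\pi x\cap\pi y$ is clear for two arguments of the same kind. In the mixed case both sides equal $\mathbb N\setminus(A\cup X)$. So $\pi$ is a polarity.

**From a contraction to a branch.** Let $c$ be a contraction function on $\Theta$ with available values, and put $D=c(\Theta)\neq\Theta$.

Suppose $D$ is cofinite. Then it misses a sequence $t$, and hence also its length $n$. Let $\alpha=D\cup\{t\}$. By (C7), $D\subseteq c(\alpha)$. By (C4), $n\in c(\alpha)$, and therefore $t\in c(\alpha)$. This contradicts (C3). So $D$ is finite.

For a number $n\notin D$, (C3) and (C4) show that $c(\{n\})$ is cofinite and misses exactly one number, namely $n$. Being available, it misses some $t_n\in T$, which must have length $n$.

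Let $A=\{n,m\}$ be disjoint from $D$, and put $X=\Theta\setminus A$. By (C4), $A\subseteq c(X)$. By (C6), $c(A)\cap c(X)\subseteq D$. Hence $c(A)$ misses both $n$ and $m$, and (C7) gives $c(A)\subseteq c(\{n\})\cap c(\{m\})$. The set $c(A)$ is available, and it is cofinite by (C4). It misses $t_n$ and $t_m$, so these are comparable. Thus the $t_n$ determine an infinite branch. ∎

#### Modular varieties that are not narrow

**Lemma 20.** *If a modular variety $\mathcal V$ is not narrow, there is a prime field $k$ such that $\mathcal V$ contains $\mathrm{Sub}(V)$ for every $k$-vector space $V$.*

*Proof.* Fix $n\ge3$, and take $x,y_0,\dots,y_n$ violating $n$-distributivity in a member of $\mathcal V$. We may assume $x\le\sum_i y_i$. Then $o=\sum_j(x\cap\hat y_j)<x$.

Pass to the filter lattice. There Zorn's lemma gives an upper cover $p\le x$ of $o$. Replace each $y_i$ by $y_i+o$. By modularity $p\cap(\hat y_j+o)=o$, so $p$ lies below none of the new $\hat y_j$.

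Next put $o'=\bigcap_j\hat y_j$, and replace $p$ and $y_i$ by $p+o'$ and $y_i+o'$. This leaves each $\hat y_j$ unchanged. Since $y_i\cap\hat y_i\le o'$, modularity gives $(y_i+o')\cap\hat y_i=o'$. Taking $o'$ as zero, we now have an atom $p$ with
$$p\le\sum_i y_i,\qquad p\not\le\hat y_j,\qquad y_j\cap\hat y_j=0\quad\text{for all }j.$$
For $i=0,\dots,n$ in turn, replace $y_i$ by $y_i\cap(p+\hat y_i)$. The join of this element with $\hat y_i$ is $p+\hat y_i$. So it is an atom by (B1), and the displayed properties are preserved.

The interval $[0,\sum_i y_i]$ now has height $n+1$, and its top is a join of atoms. It is directly indecomposable: in a proper decomposition, $p$ would lie below the join of those $y_i$ that are in its own factor. By (B3), $\mathcal V$ contains $\mathrm{Sub}(k_n^{n+1})$ for some prime field $k_n$.

If one field $k$ occurs infinitely often, then $\mathcal V$ contains every $\mathrm{Sub}(k^m)$. Otherwise, ultraproducts give $\mathrm{Sub}(F^m)\in\mathcal V$ for all $m$ and a field $F$ of characteristic zero, and we take $k=\mathbb Q$. Finally, $\mathrm{Sub}(V)$ is the ideal lattice of the lattice of finite-dimensional subspaces of $V$, which is a directed union of lattices $\mathrm{Sub}(k^m)$. So (B2) applies. ∎

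**Lemma 21.** *Every modular variety $\mathcal V$ that is not narrow contains a decidable logic that encodes branches.*

*Proof.* **The logic.** For a field $F$, a *block code* is a subspace $U\times U\times\cdots$ of $F^{\mathbb N}$, where $U$ is a subspace of some $F^{2^m}$. The block codes form a lattice $S(F)$. It is the directed union of the lattices $\mathrm{Sub}(F^{2^m})$ along the maps $U\mapsto U\times U$.

The rate $d(U)=\dim U/2^m$ is strictly monotone and satisfies
$$d(U+U')+d(U\cap U')=d(U)+d(U').$$
The lattice has no covering pairs, since for $U<U'$ the code $U\times U'$ lies strictly between them.

For a subfield $F'$, extension of scalars makes $S(F')$ a sublattice of $S(F)$. It consists of the codes whose reduced row echelon basis has entries in $F'$. This condition does not depend on the block length.

Take $k$ from Lemma 20, and use one indeterminate $x_s$ for each $s\in\mathbb N^{<\omega}$. Put
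$$F=k(x_s\mid s\in\mathbb N^{<\omega}),\qquad F_t=k(x_s\mid s\text{ is a prefix of }t),\qquad S=S(F).$$
The lattice $S$ is computable, and it is a lattice of $k$-subspaces. So its logic is decidable and is in $\mathcal V$.

**The space.** For $j\in\mathbb N$, let $M_j$ be the ideal of codes that vanish at position $j$. It is maximal, because any code outside $M_j$ has join $1$ with a coordinate hyperplane in $M_j$. Every non-zero code lies outside some $M_j$.

Put $G_T=\bigcup_{t\in T}S(F_t)$. The available belief sets are $S$ itself and the ideals
$${\downarrow}X\cap\bigcap_{j\in J}M_j\qquad(X\in G_T\setminus\{1\},\ J\subseteq\mathbb N\text{ finite, possibly empty}).\tag{1}$$
A code is in $G_T$ exactly when the indeterminates occurring in its echelon basis are indexed by a chain in $T$. So the space is computable from $T$: take all pairs $(X,J)$ as states, and assign $S$ to those not covered by (1).

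Let $K$ be an ideal of the form (1), and let $0\ne\alpha\in K$. Choose $j$ with $\alpha\notin M_j$. By (B1), $K\cap M_j$ is a lower cover of $K$. It is available and omits $\alpha$. So again realizability depends only on the belief set $S$.

**From a branch to a contraction.** Enumerate all indeterminates as $z_0,z_1,\dots$. An infinite branch selects an infinite subsequence, which we name
$$\lambda_0,\ \sigma(z_0),\ \lambda_1,\ \sigma(z_1),\ \dots.$$
This defines a field embedding $\sigma:F\to F$. It preserves the order of the indeterminates, and no $\lambda_i$ is in its range.

For $j$ with binary digits $j_0,j_1,\dots$, put $w_j=\prod_i\lambda_i^{j_i}$. On $F^{2^m}$ define
$$\langle u,v\rangle=\sum_{j<2^m}w_j\,\sigma(u_j)\,v_j,\qquad \pi U=\{v\mid\langle u,v\rangle=0\text{ for all }u\in U\}.$$
Since $w_{2^m+j}=\lambda_mw_j$ for $j<2^m$, we have $\pi(U\times U)=\pi U\times\pi U$. So $\pi$ is defined on $S$, and it sends joins to meets. As $\sigma$ preserves ranks of matrices, $d(\pi U)=1-d(U)$. The code $\pi U$ is defined by finitely many equations involving only indeterminates on the branch, so $\pi U\in G_T$.

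To see that $\pi$ is a polarity, it remains to show that $\langle u,u\rangle\ne0$ for $u\ne0$. After clearing denominators, the $u_j$ are polynomials. Order monomials lexicographically, with later indeterminates more significant. Then $\sigma$ preserves this order. If $u_j\ne0$ has leading monomial $\nu_j$, the $j$-th summand has leading monomial $w_j\sigma(\nu_j)\nu_j$.

For a monomial $\nu$, put
$$\chi_i(\nu)=\sum_{r\ge0}(-1)^r\deg_{\sigma^r(\lambda_i)}\nu .$$
The indeterminates $\sigma^r(\lambda_i)$ are pairwise distinct, so this sum is finite. The map $\chi_i$ sends products to sums, and it satisfies $\chi_i(\sigma\nu)=-\chi_i(\nu)$ and $\chi_i(w_j)=j_i$. Hence $\chi_i(w_j\sigma(\nu_j)\nu_j)=j_i$. The non-zero summands therefore have distinct leading monomials, and the greatest cannot cancel.

**From a contraction to a branch.** Let $c$ be a contraction function on $S$ with available values. Apply Lemma 17 with $\beta=1$ to obtain $D$ and $\pi$.

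*Step 1: $G_T$ contains a copy of $\mathrm{Sub}(F^3)$.* An ideal of the form (1) either equals ${\downarrow}X$ or has an upper cover, as one sees by intersecting with the $M_j$ one at a time.

Suppose $D$ has an upper cover $D'$. Then $D'\in\mathcal C(D,S)$, and by (B1) its complement $\pi D'$ is an available maximal ideal. But no ideal of the form (1) is maximal, since $S$ has no covering pairs. Hence $D={\downarrow}X_0$ for some $X_0<1$.

A principal ideal has no upper cover, again because $S$ has no covering pairs. So every available principal ideal is generated by a member of $G_T$. We may therefore regard $\pi$ as a polarity of $[X_0,1]$ with values in $G_T$. It satisfies
$$d(\pi Y)=1+d(X_0)-d(Y).$$
It follows that the two sides of $\pi Y+\pi Y'\le\pi(Y\cap Y')$ have the same rate, and so they are equal. Also, if $\pi Y=\pi Y'$, then $Y$, $Y'$ and $Y+Y'$ have the same rate, so $Y=Y'$.

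Thus $\pi$ is a dual lattice embedding. The interval $[X_0,1]$ contains a copy of $\mathrm{Sub}(F^3)$, which is self-dual. We obtain a lattice embedding $h:\mathrm{Sub}(F^3)\to S$ with image in $G_T$.

Let $R\subseteq T$ be the set of those $s$ for which $x_s$ occurs in the echelon basis of some $h(U)$.

*Step 2: $R$ is a chain.* Suppose $s,s'\in R$ are incomparable. Let $A$ be the set of those $U$ for which $x_s$ does not occur in $h(U)$, and define $A'$ likewise for $s'$. These are proper sublattices of the projective plane $\mathrm{Sub}(F^3)$. They cover it, because no member of $G_T$ involves both indeterminates.

The points generate the plane, so there are points $p\notin A$ and $q\notin A'$, which are necessarily distinct. At most one line through $p$ is in $A$, and at most one line through $q$ is in $A'$. Since $F$ is infinite, we can choose three lines through $p$ outside $A$ and three lines through $q$ outside $A'$, all different from $p+q$.

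The two triples meet in nine distinct points. A line outside a sublattice carries at most one point of that sublattice. So at most three of the nine points are in $A$, and at most three are in $A'$. This is a contradiction.

*Step 3: $R$ is infinite.* Otherwise $h$ maps into $S(F_t)$ for a single $t$. Viewing $S(F_t)$ as a lattice of subspaces of $F_t^{\mathbb N}$, (B4) gives a unital homomorphism $\varphi:F\to\mathrm{End}_{F_t}(W_1)$ with $W_1\ne0$.

The finitely many codes that determine $\varphi(a)$ have a common block length. Hence $\varphi(a)$ acts on all blocks by the same finite matrix, and so it is algebraic over $F_t$.

Choose $a_1,\dots,a_r\in F$ algebraically independent over $k$, with $r$ greater than the transcendence degree of $F_t$. The algebra $Q=F_t[\varphi(a_1),\dots,\varphi(a_r)]$ is commutative, non-zero and finite-dimensional. Its quotient by a maximal ideal $\mathfrak m$ is an algebraic extension of $F_t$. Hence some non-zero polynomial $f$ over $k$ satisfies
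$$\varphi(f(a_1,\dots,a_r))=f(\varphi(a_1),\dots,\varphi(a_r))\in\mathfrak m .$$
As a non-unit of $Q$, this element annihilates a non-zero element of $Q$. But it is an invertible endomorphism, because $f(a_1,\dots,a_r)\ne0$. This is a contradiction.

So $R$ is an infinite chain in $T$, and $T$ has an infinite branch. ∎

#### The dichotomy

**Proof of Theorem 11.** By (B2) and Lemmas 19 and 21, the variety contains a decidable logic that encodes branches. Realizability in a computable space asserts the existence of a function $\mathbb N\times\mathcal L\to\mathbb N$ with arithmetical properties, so it is $\Sigma^1_1$. The map $T\mapsto\mathbb E_T$ is computable, and hence continuous. Both claims now follow from (B5). ∎

**Proof of Corollary 12.** Theorem 9 shows that (1) implies (2). By Proposition 8, (2) implies (3), with the single postulate (ZC\*). Over a fixed countable logic, countably many first-order postulates define a Borel set of spaces with state set $\mathbb N$. So (3) implies (1) by Theorem 11. ∎

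**Proof of Proposition 13.** An operator can be guessed and checked in polynomial time. For hardness, we reduce from the question whether a graph has a clique of size $r$, where $3\le r$ and $r$ is at most the number of vertices.

Add an isolated vertex $v_0$ to the graph. Form a lattice by placing three mutually incomparable parts between $0$ and $1$:

- $P_1$ consists of the vertices, the edges above their endpoints, and a new element $m$ above all of them.
- $P_2$ consists of elements $b_1,\dots,b_r$ and, for $i<j$, an element $a_{ij}$ below $b_i$ and $b_j$.
- $P_3$ is a chain $p<q$.

The available elements are $0$, $1$, $p$, the vertices and the edges. Each of them other than $1$ has $0$ as a layer, so only $1$ matters.

A clique $v_1,\dots,v_r$ gives a polarity with available values. It exchanges $0$ and $1$, sends $P_1$ to $p$ and $P_3$ to $v_0$, and sends $b_i$ to $v_i$ and $a_{ij}$ to the edge $v_iv_j$.

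Conversely, let $c$ be a contraction function on $1$ with available values. If $c(1)\ne0$, then $c(1)<y$ for some $y\in\{m,q\}$. By (C7) and (C3), $c(1)\le c(y)\ne1$, so $c(y)\le y$. This contradicts (C4). Hence $c(1)=0$.

By (C3) and (C4), the values of $c$ on $P_2$ are vertices, edges or $p$. By (C6), $c(b_i)\cap c(b_j)=0$. By (C7), both lie below $c(a_{ij})$. So they are adjacent vertices, and the $c(b_i)$ form a clique. ∎

#### Revision

**Proof of Proposition 14.** (R1) and (R3) imply (ZR1\*), and (R2) implies (ZR2\*).

Conversely, well-order the available belief sets. For a state with belief set $K$, move $K$ to the front. For consistent $\alpha$, let $r(\alpha)=D+\alpha$, where $D$ is the first available belief set consistent with $\alpha$. Such a $D$ exists by (ZR1\*), and $r(\alpha)$ is available by (ZR2\*). For inconsistent $\alpha$, let $r(\alpha)=\mathcal L$, which is available by (ZR1\*).

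(R1)–(R4) are immediate. If $r(\alpha)+\beta$ is inconsistent, then (R5) and (R6) hold trivially. Otherwise the same $D$ is selected for $\alpha\wedge\beta$, so $r(\alpha\wedge\beta)=r(\alpha)+\beta$. ∎

**Proof of Corollary 15.** By Proposition 14, the spaces in which revision is realizable form a Borel set. Its preimage under a Borel map is Borel, which would contradict Theorem 11. ∎

#### AGM compliance

**Proof of Theorem 16.** Let $S$ be the lattice of belief sets of a Tarskian logic. Full compliance is the same as realizability of contraction over the logic of $S$, with exactly the principal ideals available.

**(1)** If $S$ is narrow, then so is the logic of $S$, by (B2). The set $\mathcal C({\downarrow}D,{\downarrow}K)$ is isomorphic to $[D,K]$. So the claim is an instance of Theorem 9.

**(2)** The language is countable, so $X\subseteq\mathrm{Cn}(Y)$ holds exactly when $[\![Y]\!]\setminus[\![X]\!]$ is null. Hence $\mathrm{Cn}$ is a closure operator, and $S$ is dual to the lattice of closed subsets of Cantor space modulo null sets. This lattice is distributive.

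Given $\mathrm{Cn}(\emptyset)\ne A\subseteq K$, pick a non-tautology $\alpha\in A$. The belief set corresponding to $[\![K]\!]\cup[\![\neg\alpha]\!]$ witnesses decomposability.

By (1), it remains to show that no non-trivial interval is Boolean. Let $Q\subseteq P$ be closed sets with $\mu(P\setminus Q)>0$. Intersect both with the support of $\mu$ restricted to $P$. Then every non-empty, relatively open subset of $P$ has positive measure. Fix a countable dense subset of $P$. By inner regularity, there is a closed $N\subseteq P\setminus Q$ of positive measure that avoids this subset.

Suppose the closed set $R$ is a complement of $Q\cup N$ in $[Q,P]$, modulo null sets. Then $P\setminus(N\cup R)$ is null and relatively open, hence empty. So $R$ contains the dense subset, and therefore contains $P$. Then $R\cap(Q\cup N)$ contains $N$, although it should equal $Q$ up to a null set.

**(3)** The upper bound follows as in Theorem 11. For hardness, view a tree $T$ as an undirected graph and attach a path of length four to its root. Now every edge is disjoint from some other edge. The graph has a ray, that is, an infinite simple path, exactly when $T$ has an infinite branch.

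The sentences are the pairs $(e,i)$, where $e$ is an edge and $i\in\mathbb N$. For a set $A$ of sentences, let $N(A)$ be the set of nodes lying on all edges occurring in $A$. Call $A$ a *face* if it is finite and $N(A)\ne\emptyset$. The belief sets are the faces and the set $1$ of all sentences. Their lattice is computable from $T$.

This Tarskian logic is decomposable. The belief sets below a face form a Boolean algebra. Every non-empty face has join $1$ with a single sentence whose edge is disjoint from one of its edges. For $A=K=1$, take $D=\emptyset$.

Suppose there is a ray. For each node $v$, let $f(v)$ be the next node on the unique ray from $v$ that eventually follows the given one. Choose pairwise distinct sentences $a_v$, with $a_v$ on the edge $\{f(v),f^2(v)\}$. Put $\pi\emptyset=1$ and $\pi1=\emptyset$, and for non-empty faces put
$$\pi A=\{a_v\mid v\in N(A)\}.$$
Either $N(A)=\{v\}$ and $N(\pi A)=\{f(v),f^2(v)\}$, or $N(A)=\{v,f(v)\}$ and $N(\pi A)=\{f^2(v)\}$. In both cases $\pi A$ is a face, $A+\pi A=1$, and no edge occurring in $\pi A$ contains $v$. So $\pi A$ is a complement of $A$. Since $N(A\cup B)=N(A)\cap N(B)$, the map $\pi$ is a polarity. Together with complementation below each face, this gives full compliance.

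Conversely, let $c$ be a contraction function on $1$. For each node $v$ that is not a leaf, choose faces $B_1\subseteq B_2\subseteq\cdots$ with $N(B_j)=\{v\}$ that exhaust the sentences on edges at $v$. By (C3) and (C4), $c(B_j)$ is a face with $v\notin N(c(B_j))$. So it contains no $B_i$. By (C7), the finite sets $c(B_j)$ decrease. They stabilize at a non-empty face $X_v$ with $v\notin N(X_v)$.

For adjacent non-leaves $v$ and $w$, pick a sentence $a$ on the edge $vw$ outside $X_v\cup X_w$. By (C7), the face $c(\{a\})$ contains $X_v\cup X_w$. Hence
$$N(X_v)\cap N(X_w)\ne\emptyset.\tag{2}$$

The set $N(X_v)$ lies in one component of the graph with $v$ removed. Let $g(v)$ be the neighbour of $v$ in that component. It is not a leaf, since otherwise every edge occurring in $X_v$ would contain $v$. Also $g(g(v))\ne v$, since otherwise $N(X_v)$ and $N(X_{g(v)})$ would lie on opposite sides of an edge, contradicting (2). Therefore $v,g(v),g^2(v),\dots$ is a ray. Hardness follows from (B5). ∎
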